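\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\List}{\mathcal{L}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\diag}{diag}

\title{Automated Market-Making When Securities Settle One at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex optimization makes it possible to run arbitrage-free markets over very large outcome spaces, but the guarantee assumes that all securities pay off at the same moment. We ask which market makers remain free of arbitrage when binary securities settle one at a time, in any order, and trading continues in between. If the market maker keeps its cost function, almost none do. Apart from isolated yes-or-no markets, the cost function must be a sum of logarithmic market scoring rules. Pricing is then NP-hard, whatever the prior, even for a security space whose price region has a short linear description.

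We then show that this obstacle disappears if the market maker builds a new cost function at each settlement. Suppose that the price region is described by polynomially many inequalities with small integer slacks. We construct a market maker that admits no arbitrage across settlements, maintains a prescribed depth throughout, has polynomially bounded loss, and solves only linear and convex programs of polynomial size.
\end{abstract}

\section{Introduction}

A \emph{combinatorial market} offers securities on many logically related events, and these events are rarely decided together. On the night of an election, for example, a security that pays \$1 if a candidate carries Virginia may be settled hours before a security on Nevada. Traders know that the announcement about Virginia is coming, and they know how the market maker will revise its other prices in response. A trader with no opinion about either state can take a position just before the announcement and undo it just afterward. If she makes money whichever way Virginia goes, she has been paid without taking any risk or contributing any information.

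The optimization-based framework of Abernethy, Chen, and Vaughan~\cite{ACV11} rules out riskless profit from a bundle that is bought and held to the end. It leaves the designer a great deal of freedom, since any strictly convex function on the convex hull of the payoffs defines a market. This freedom is the source of the framework's efficiency. Hanson's Logarithmic Market Scoring Rule (LMSR)~\cite{H07} sums over outcomes, and is often \#P-hard to run~\cite{CFLPW08}. A quadratic market maker only has to project onto the convex hull.

In this paper, we ask how much of this freedom survives when securities settle at different times. We add one condition to those of~\cite{ACV11}: no strategy that trades between settlements should be certain of a profit. We first consider a market maker that keeps its cost function and lets the price of each settled security go to 0 or 1. We prove that, apart from isolated yes-or-no markets, such a market maker must be a sum of LMSRs. The loss and the computational difficulty of the LMSR return with it.

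This might suggest that removing arbitrage across settlements requires counting outcomes. Our second main result shows that it does not. For every security space whose convex hull has a simple linear description, we design an efficient market maker that satisfies the new condition exactly, with any prescribed depth and with polynomially bounded loss. It uses an ordinary cost function between settlements, and at each settlement it chooses the next one in light of the trades made so far.

\paragraph{Preliminaries and Related Work:}
There are $K$ securities, each paying \$0 or \$1. We identify an outcome with its vector of payoffs, so the outcome space is a set $\Out\subseteq\{0,1\}^K$, with convex hull $\Hull(\Out)$. After deleting redundant securities, we may assume that none is constant on $\Out$ and that no two are equal or complementary.

A market maker that has sold $q\in\reals^K$ charges $C(q+r)-C(q)$ for a bundle $r$. Conditions 1--5 of~\cite{ACV11} are path independence, existence of instantaneous prices, information incorporation, no arbitrage, and expressiveness. Together with bounded loss, they say that $C$ is differentiable and
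\[
C(q)=\max_{x\in\Hull(\Out)}\; q\cdot x-R(x),
\]
where $R$ is closed, convex, and finite on $\Hull(\Out)$. We call such a $C$ \emph{admissible}. Its worst-case loss is $\max_{o\in\Out}R(o)+C(0)$. It has \emph{depth} at least $\beta$ if the price vector $\nabla C$ is $(1/\beta)$-Lipschitz in the Euclidean norm. By an \emph{LMSR} we mean any cost function
\[
C(q)=b\ln\sum_{o\in\Out}\mu(o)\,e^{q\cdot o/b}
\]
with $b>0$ and arbitrary positive prior weights $\mu(o)$.

Partial settlement was studied by Dud\'ik, Frongillo, and Vaughan~\cite{DFV14}, who show how a market maker can avoid paying traders for news that is already public. Kroer et al.~\cite{KDLB16} adapt their construction to a tournament market, using the settlement rule that we analyze in Section~\ref{sec:passive}. Those papers remove riskless profits that are available at a single moment. Our trader knows nothing in advance and profits by trading on both sides of the announcement.

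The closest precedent for our characterization is due to Hanson~\cite{H07}. He shows that in a \emph{complete} market, only the LMSR lets a trader bet on an event without disturbing the prices conditional on it. In a similar spirit, Kupper and Schachermayer~\cite{KS09} characterize the entropic risk measure by law invariance and time consistency. Both results assume that every contingent claim has a price, while our market prices only $K$ securities. Bar-Lev et al.~\cite{BBELLR94} classify the exponential families in which the variance of each coordinate depends only on its own mean. Their equation is closely related to Lemma~\ref{lem:gate} below, but concerns log-Laplace transforms, whereas we start from an arbitrary differentiable convex function. We know of no precedent for the guarantee in Section~\ref{sec:rebuild}. The construction there borrows the constant-utility market makers of Chen and Pennock~\cite{CP07} and the barycentric spanners of Awerbuch and Kleinberg~\cite{AK08}. Its analysis shrinks a convex combination until it fits beneath a target point, a device from the study of conditional gradient methods~\cite{GM16}.

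\section{Arbitrage Across Settlements in Complex Security Spaces}
\label{sec:passive}

We begin by stating the new condition. We then determine which cost functions satisfy it under the standard rule for settlement, and what these cost functions demand of the market maker.

\subsection{Extending the No-Arbitrage Condition}

When a security \emph{settles}, its payoff becomes public. A \emph{history} is a finite sequence of purchases and settlements. A \emph{strategy} is a deterministic rule that looks at the history so far and either buys a bundle or names the next security to settle. It stops after finitely many steps, when every security has settled. Its \emph{profit} is the payoff of the bundles it bought minus what it paid for them.

\begin{condition}[No Arbitrage Across Settlements]\label{cond:new}
For any history and any strategy that continues it, there is an outcome consistent with the history on which the profit of the strategy is at most zero.
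\end{condition}

Letting the strategy name the next security asks the market to be safe under every schedule of announcements. For a strategy that buys once and then waits, we recover the no-arbitrage condition of~\cite{ACV11}.

We must also say how the market maker responds to a settlement. Let $S$ record the values of the settled securities, and let $\Out_S$ be the outcomes consistent with $S$. A \emph{passive} market maker starts with an admissible $C$, keeps its state $q$, and prices trades with
\[
C_S(q)=\max_{x\in\Hull(\Out_S)}\; q\cdot x-R(x).
\]
We set $C_S=-\infty$ if $\Out_S$ is empty. This is the rule of~\cite{KDLB16}. It is also what happens if the market maker ignores the news and traders push the price of the settled security to its payoff $a$. Indeed, by compactness and the lower semicontinuity of $R$,
\begin{equation}\label{eq:limit}
C_S\bigl(q+(2a-1)t\,e_i\bigr)-at=\max_{x\in\Hull(\Out_S)}\bigl(q\cdot x-R(x)-t|x_i-a|\bigr)\;\longrightarrow\;C_{S,i=a}(q)\qquad\text{as }t\to\infty.
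\end{equation}

\subsection{Characterizing the Cost Function via the Order of Settlement}

Call $f:\reals\to\reals$ a \emph{binary cost function} if it is convex and differentiable, $f(t)\to0$ as $t\to-\infty$, and $f(t)-t\to0$ as $t\to\infty$. We set $f(-\infty)=0$. Our first lemma says that the market before a settlement must be a yes-or-no market whose two prizes are the markets after it.\footnote{Proofs of all numbered results are given in the appendix.}

\begin{lemma}\label{lem:gate}
Suppose that a passive market satisfies Condition~\ref{cond:new}. For each security $i$ there is a binary cost function $f_i$ such that $F_i(u,v)=u+f_i(v-u)$ satisfies
\[
C_S(q)=F_i\bigl(C_{S,i=0}(q),\,C_{S,i=1}(q)\bigr)
\]
for every $q$ and every possible $S$ that leaves $i$ unsettled. Here $F_i(u,-\infty)=F_i(-\infty,u)=u$.
\end{lemma}

Since $f_i$ does not depend on $S$, we can expand $C$ by settling two securities in either order, and the two expansions must agree. If the securities interact at all, this determines both binary cost functions. In the next lemma, $\Delta$ measures the interaction.

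\begin{lemma}\label{lem:commute}
Let $f$ and $g$ be binary cost functions. Suppose that for some $\Delta\in(0,\infty]$ and all $x,y\in\reals$,
\begin{equation}\label{eq:commute}
g(y)+f\bigl(x+g(y-\Delta)-g(y)\bigr)=f(x)+g\bigl(y+f(x-\Delta)-f(x)\bigr).
\end{equation}
Then $f(t)=g(t)=b\ln(1+e^{t/b})$ for some $b>0$.
\end{lemma}

These two lemmas lead to a complete characterization.

\begin{theorem}\label{thm:char}
A passive market satisfies Condition~\ref{cond:new} if and only if the securities can be partitioned into blocks so that
\[
\Out=\Out_1\times\cdots\times\Out_k,\qquad C(q)=C^1(q^1)+\cdots+C^k(q^k),
\]
and $C^l$ is an LMSR on $\Out_l$ for every block $l$ that contains more than one security.
\end{theorem}

The proof of necessity uses only round trips that buy a bundle, wait for the first settlement, and sell the bundle back. It does use the possibility that any security settles first.

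We call a security space \emph{irreducible} if $K\ge2$ and $\Out$ is not a product over any nontrivial partition of the securities. Both pair betting and subset betting on the ranking of $n\ge3$ competitors are irreducible. For such spaces, the theorem leaves the designer a choice of prior and a single parameter $b$, and nothing else.

\subsection{Bounding Market Maker Loss and the Complexity of Pricing}

A quadratic market maker can achieve depth $\beta$ with loss at most $\beta\,\mathrm{diam}^2(\Hull(\Out))/2$, however many outcomes there are~\cite{ACV11}. Under Condition~\ref{cond:new}, a passive market maker must pay for the number of outcomes as well.

\begin{proposition}\label{prop:loss}
Let $\ell$ be the length of the longest edge of $\Hull(\Out)$. On an irreducible security space, a passive market with depth at least $\beta$ that satisfies Condition~\ref{cond:new} has worst-case loss at least $(\beta\ell^2/4)\ln|\Out|$.
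\end{proposition}

In subset betting there is a security for each competitor and each position, and $\Hull(\Out)$ is the set of doubly stochastic matrices~\cite{ACV13}. Permutations that differ by an $n$-cycle are adjacent, so $\ell^2=2n$ and the loss is at least $(\beta n/2)\ln n!$. The quadratic market of the same depth loses at most $\beta(n-1)/2$.

The computational consequence is more serious. Hardness results for the LMSR with a uniform prior leave open the possibility that some other prior is easy to work with. To exclude this, consider \emph{graph betting}. There is a security for each of $n$ firms, which pays if the firm stays in business, and one for each pair of firms, which pays if both stay in business and they sign a contract. An outcome is a graph on a subset of the firms. The price region is the order polytope~\cite{S86} defined by $0\le x_{uv}\le x_u\le1$ for all $u\ne v$, so the framework of~\cite{ACV11} prices it efficiently.

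\begin{theorem}\label{thm:hard}
Consider any family of passive markets for graph betting that satisfy Condition~\ref{cond:new}, have depth at least $1$, and have worst-case loss polynomial in $n$. Unless $\mathrm P=\mathrm{NP}$, the cost of a rational bundle cannot be computed to $p$ bits in time polynomial in $n$, $p$, and the length of the bundle.
\end{theorem}

\subsection{An Example}

The arbitrage is already visible in a race with three horses. Let $\Hull(\Out)$ be the simplex, let $R(x)=50\|x\|^2$, and suppose that the prices are $(0.50,0.45,0.05)$. We are about to learn whether horse 1 has won.

A trader buys the bundle $(-2,-19,21)$. This moves the prices to $(0.48,0.26,0.26)$, and she receives \$4.47. If horse 1 has won, she owes \$2 and keeps \$2.47. If it has lost, the prices become $(0,0.5,0.5)$. Selling her bundle then moves them to $(0,0.7,0.3)$ and costs her \$3, so she keeps \$1.47. She profits in both cases, although the prices form a probability distribution at every moment.

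\section{Rebuilding the Cost Function at Each Settlement}
\label{sec:rebuild}

So far, the market maker has been tied to one conjugate function. We now allow it to choose a new cost function whenever a security settles. It could satisfy Condition~\ref{cond:new} by closing the market, so we insist that every cost function it uses be admissible for the remaining outcomes and have the prescribed depth.

Some assumption on the security space is needed. For any admissible $C$, the ratio $C(tq)/t$ tends to $\max_o q\cdot o$, so even a market with a single settlement date must be able to optimize over $\Out$. We work with the following version of the tractability assumption in~\cite{ACV11}.

\begin{definition}
For $M\ge16$, a security space is \emph{$M$-simple} if $\Hull(\Out)$ is described by linear equations and at most $M-K-1$ linear inequalities, and the slack of each inequality at each outcome lies in $\{0,1,\dots,M\}$.
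\end{definition}

Any description by polynomially many inequalities with polynomially bounded integer coefficients gives a polynomial $M$. For subset betting and graph betting, $M=O(n^2)$.

\begin{theorem}\label{thm:main}
For every $M$-simple security space and every $\beta>0$, there is a deterministic market maker with the following properties.
\begin{enumerate}
\item Between settlements, it uses a cost function that is admissible for the remaining outcomes and has depth at least $\beta$.
\item It satisfies Condition~\ref{cond:new}.
\item Its total worst-case loss is $O(\beta K^3M^{15}\log M)$, regardless of the number of trades.
\item After $N$ trades, each quote and each settlement requires $\mathrm{poly}(M,N)$ linear or convex programs of size $\mathrm{poly}(M,N)$.
\end{enumerate}
\end{theorem}

As in~\cite{ACV11}, we treat convex programs as solved exactly and do not track numerical precision. We have not tried to optimize the exponent in the loss bound, which is far too large for practical use. The theorem applies in particular to graph betting, where Theorem~\ref{thm:hard} rules out every passive design.

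\subsection{Pricing via a Conserved Potential}

We write each outcome $o$ as a vector $v\in\{0,\dots,M\}^m$, with $m\le M$, that lists the number $1$, then the $K$ payoffs, and then the slacks. The first coordinate, numbered $0$, represents cash. If traders buy $r$ and pay $c$, we call $w=(-c,r,0)$ the \emph{transfer}. Their profit at outcome $v$ is $w\cdot v$.

Let $V$ be the set of outcomes consistent with the settlements so far. We ignore coordinates that vanish on all of $V$. The slacks are included so that
\begin{equation}\label{eq:cone}
\cone(V)=\{y\in\spn(V): y\ge0\}.
\end{equation}
To see this, take $y$ in the set on the right. If $y_0>0$, then $y/y_0$ satisfies all the constraints and agrees with the settlements, so it lies in $\Hull(V)$. If $y_0=0$, the same reasoning puts $v+ty$ in $\Hull(V)$ for every $v\in V$ and $t>0$, so $y=0$.

Let $\sigma=M^{13}$ and $\kl(y,z)=y\ln(y/z)-y+z$. For $\kappa>0$ and a positive vector $z\in\cone(V)$, define
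\[
D_\kappa(y,z)=\sum_j\left(\sigma\kl(y_j,z_j)+\kappa\,\frac{(\sqrt{y_j}-\sqrt{z_j})^2}{\sqrt{z_j}}\right),
\qquad
\Gamma_{V,z,\kappa}(w)=\max_{y\in\cone(V)}\; w\cdot y-D_\kappa(y,z).
\]
Here $D_\kappa$ is the separable Bregman divergence whose generator has derivative $g_\kappa(s)=\sigma\ln s-\kappa/\sqrt s$.

Settlements divide time into \emph{periods} $t=0,1,\dots$. We do not count a settlement whose value was already determined. In period $t$ the market maker holds the set $V_t$ of remaining outcomes, nonnegative weights $\mu_t$ on a short list of them, and a positive vector $z_t\in\cone(V_t)$. With $\kappa_t=M^{-7t}$, its potential is
\[
U_t(w)=\sum_{v}\mu_t(v)\,e^{w\cdot v}+\Gamma_{V_t,z_t,\kappa_t}(w),
\]
where $w$ is the total transfer since the period began. It charges whatever keeps the potential constant. That is, $C_t(r)$ is the number $c$ for which $U_t((-c,r,0))=U_t(0)$. Initially $\mu_0=0$, and $z_0$ is an average of at most $m$ outcomes, chosen to make every coordinate positive.

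The two terms of $U_t$ have complementary strengths. The first is an LMSR on the listed outcomes. It splits exactly in two at a settlement, but its prices cannot leave the hull of the list. The second term reaches every price in $\Hull(V_t)$, but does not split.

\subsection{Settlement via Decomposition}

At a settlement, the market maker converts most of the second term into listed outcomes. It must do so without making any earlier position cheaper to undo.

Suppose that security $i$ is about to settle, and that the transfer in the current period is $w$. Let $x=\nabla\Gamma_{V_t,z_t,\kappa_t}(w)$, which is a positive vector in $\cone(V_t)$. For every earlier moment, in this period or a previous one, let $u$ be the negative of the total transfer since that moment. Let $\List$ be the list of these vectors, of which there are at most $N+1$. For an outcome $v$, let
\[
\tau(v)=\min\{x_j: v_j>0\}.
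\]
No decomposition of $x$ into outcomes can give $v$ weight more than $\tau(v)$. The next lemma finds a short decomposition in which every outcome has representatives of weight proportional to this bound.

\begin{lemma}\label{lem:spread}
Using $\mathrm{poly}(M,N)$ linear programs, we can find weights $\nu\ge0$ on $\mathrm{poly}(M,N)$ outcomes in $V_t$ such that $\sum_v\nu(v)v=x$ and the following hold for every $v\in V_t$.
\begin{enumerate}
\item[(a)] The vector $v$ is a linear combination, with coefficients in $[-2,2]$, of at most $M$ outcomes $v'$ that have $v'_i=v_i$ and $\nu(v')\ge M^{-4}\tau(v)$.
\item[(b)] For each $u\in\List$, some outcome $v'$ has $u\cdot v'\ge u\cdot v$ and $\nu(v')\ge 2^{-M}M^{-4}\tau(v)$.
\end{enumerate}
\end{lemma}

Let $\theta=M^{-5}$. For $a\in\{0,1\}$, define $V^a=\{v\in V_t: v_i=a\}$ and
\[
\mu^a(v)=\mu_t(v)e^{w\cdot v}+(1-\theta)\nu(v)\quad\text{for }v\in V^a,
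\qquad
z^a=\theta\sum_{v\in V^a}\nu(v)\,v.
\]
If the security settles at $a$, period $t+1$ uses $(V^a,\mu^a,z^a)$. By part (a),
\begin{equation}\label{eq:zlower}
z^a_j\ge M^{-9}\tau(v)\qquad\text{whenever }v\in V^a\text{ and }v_j>0,
\end{equation}
so $z^a$ is positive, as required. The main step in the analysis compares the term that was removed with the terms that replace it.

\begin{lemma}\label{lem:key}
For every $u\in\List$,
\[
\Gamma_{V_t,x,\kappa_t}(u)\;\le\;(1-\theta)\sum_v\nu(v)\,(e^{u\cdot v}-1)+\sum_{a\in\{0,1\}}\Gamma_{V^a,z^a,\kappa_{t+1}}(u).
\]
\end{lemma}

The lemma implies that a position which cannot be undone at a profit before the settlement still cannot be undone at a profit after at least one of the two announcements. It is claimed only for $u\in\List$. The market maker can therefore restore its depth in each period, since it needs to protect only positions that someone might actually hold. The square-root term in $D_\kappa$ serves a separate purpose. Restarting from $z^a$ can raise the reward for predicting a very unlikely outcome, and the decrease in $\kappa_t$ offsets this, which keeps the loss bounded.

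{\small
\begin{thebibliography}{99}
\bibitem{ACV11} J.~Abernethy, Y.~Chen, and J.~Wortman Vaughan. An optimization-based framework for automated market-making. In \emph{ACM EC}, 2011. arXiv:1011.1941.
\bibitem{ACV13} J.~Abernethy, Y.~Chen, and J.~Wortman Vaughan. Efficient market making via convex optimization, and a connection to online learning. \emph{ACM Transactions on Economics and Computation}, 1(2), 2013.
\bibitem{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.
\bibitem{BBELLR94} S.~K. Bar-Lev, D.~Bshouty, P.~Enis, G.~Letac, I.~Lu, and D.~Richards. The diagonal multivariate natural exponential families and their classification. \emph{Journal of Theoretical Probability}, 7, 1994.
\bibitem{BGT87} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
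\bibitem{CFLPW08} Y.~Chen, L.~Fortnow, N.~Lambert, D.~M. Pennock, and J.~Wortman. Complexity of combinatorial market makers. In \emph{ACM EC}, 2008.
\bibitem{CP07} Y.~Chen and D.~M. Pennock. A utility framework for bounded-loss market makers. In \emph{UAI}, 2007.
\bibitem{D60} J.~Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny, Th\'eorie du potentiel}, 4, 1959--60.
\bibitem{DFV14} M.~Dud\'ik, R.~Frongillo, and J.~Wortman Vaughan. Market making with decreasing utility for information. In \emph{UAI}, 2014. arXiv:1407.8161.
\bibitem{GM16} D.~Garber and O.~Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In \emph{NIPS}, 2016.
\bibitem{H07} R.~Hanson. Logarithmic market scoring rules for modular combinatorial information aggregation. \emph{Journal of Prediction Markets}, 1(1), 2007.
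\bibitem{KDLB16} C.~Kroer, M.~Dud\'ik, S.~Lahaie, and S.~Balakrishnan. Arbitrage-free combinatorial market making via integer programming. In \emph{ACM EC}, 2016. arXiv:1606.02825.
\bibitem{KS09} M.~Kupper and W.~Schachermayer. Representation results for law invariant time consistent functions. \emph{Mathematics and Financial Economics}, 2, 2009.
\bibitem{S86} R.~P. Stanley. Two poset polytopes. \emph{Discrete and Computational Geometry}, 1, 1986.
\end{thebibliography}
}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:gate}}

Let $B_a=C-C_{i=a}$. A trader who moves the state from $q$ to $q'$, waits for $i$ to settle at $a$, and then moves it back earns $B_a(q)-B_a(q')$. Suppose that $C_{i=1}-C_{i=0}$ takes the same value at $q$ and $q'$. Then this profit does not depend on $a$, and it changes sign when $q$ and $q'$ are exchanged. By Condition~\ref{cond:new} it is zero. Hence $B_0=f_i(C_{i=1}-C_{i=0})$ for some function $f_i$, which is the claim for empty $S$.

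Along the line $q=te_i$, the function $C_{i=0}$ is constant and $C_{i=1}$ is $t$ plus a constant. So $f_i$ is a translate of $t\mapsto C(te_i)$, and is convex and differentiable. By~\eqref{eq:limit} it has the required limits. These limits also show that $F_i$ is continuous when one of its arguments tends to $-\infty$. Applying~\eqref{eq:limit} to both sides of the identity, once for each security in $S$, gives the general case.
\qed

\subsection{Proof of Lemma~\ref{lem:commute}}

The derivative of a binary cost function is continuous and increases from $0$ to $1$, and it is positive wherever the function is positive. Let $\gamma(y)=g(y)-g(y-\Delta)$ and $\eta(x)=f(x)-f(x-\Delta)$. Both are continuous and nondecreasing, with limits $0$ and $\Delta$. Equation~\eqref{eq:commute} becomes
\[
f(x)-f\bigl(x-\gamma(y)\bigr)=g(y)-g\bigl(y-\eta(x)\bigr).
\]
Let $y_0=\inf\{y:g(y)>0\}$, and for $y>y_0$ let $G_y(s)=(g(y)-g(y-s))/\gamma(y)$. As $y\downarrow y_0$ we have $\gamma(y)\downarrow0$. Dividing by $\gamma(y)$ therefore gives
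\[
f'(x)=\lim_{y\downarrow y_0}G_y(\eta(x)).
\]
If $y_0$ were finite, this limit would be $1$ when $\eta(x)>0$ and $0$ otherwise, contradicting the continuity of $f'$. So $y_0=-\infty$. By symmetry $f$ is also positive everywhere, and hence so are $f'$ and $\eta$.

Since $\eta$ takes every value in $(0,\Delta)$, the limit $\Psi(s)=\lim_{y\to-\infty}G_y(s)$ exists on this interval. It is positive and nondecreasing, and
\begin{equation}\label{eq:psi}
f'(x)=\Psi(\eta(x))\qquad\text{for all }x,
\end{equation}
where $\Psi(\Delta)=1$ if $\Delta$ is finite. We also have $\Psi(s)\to1$ as $s\uparrow\Delta$. For infinite $\Delta$ this follows from~\eqref{eq:psi}, and for finite $\Delta$ the concavity of $G_y$ gives $s/\Delta\le\Psi(s)\le1$.

We identify $\Psi$ by a standard argument from the theory of regular variation~\cite{BGT87}. For $s,t>0$ with $s+t<\Delta$,
\[
G_y(t+s)=G_y(t)+\frac{\gamma(y-t)}{\gamma(y)}\,G_{y-t}(s).
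\]
Because $\Psi(s)>0$, the ratio $\gamma(y-t)/\gamma(y)$ has a limit $h(t)\in[0,1]$, and $\Psi(t+s)=\Psi(t)+h(t)\Psi(s)$. By telescoping, $h(t)$ exists for all $t>0$ and $h(t+s)=h(t)h(s)$. So either $h\equiv0$ or $h(t)=e^{-\lambda t}$ with $\lambda\ge0$.

If $h\equiv0$, then $\Psi$ is a positive constant, which is impossible since $f'(x)\to0$ as $x\to-\infty$. If $\lambda=0$, then $\Psi$ is linear, so $\Delta$ is finite and $\Psi(s)=s/\Delta$. By~\eqref{eq:psi}, the nondecreasing function $f'$ then equals its own average over $[x-\Delta,x]$ at every $x$. It is constant, which is again impossible. So $\lambda>0$. Exchanging $s$ and $t$ shows that $\Psi(s)/(1-h(s))$ is constant, and~\eqref{eq:psi} becomes
\[
(1-e^{-\lambda\Delta})\,f'(x)=1-e^{-\lambda\eta(x)}.
\]
Let $\zeta(x)=f'(x)e^{\lambda(f(x)-x)}$. Then
\[
\int_0^\Delta\zeta(x-s)\,\lambda e^{-\lambda s}\,ds=e^{-\lambda x}\bigl(e^{\lambda f(x)}-e^{\lambda f(x-\Delta)}\bigr)=(1-e^{-\lambda\Delta})\,\zeta(x).
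\]
Thus $\zeta=\zeta*k$ for a probability density $k$ on the positive reals. Deny's theorem~\cite{D60} states that every nonnegative continuous solution of such an equation is a mixture of the exponentials $e^{cx}$ that solve it. Since $k$ is supported on the positive reals, only $c=0$ qualifies, and $\zeta$ is constant. Its limit at $+\infty$ is $1$. Integrating gives $e^{\lambda f(x)}=1+e^{\lambda x}$.

By symmetry, $g$ has the same form with some parameter $\lambda'$. Computing $h$ from this form gives $h(t)=e^{-\lambda't}$, so $\lambda'=\lambda$. We take $b=1/\lambda$.
\qed

\subsection{Proof of Theorem~\ref{thm:char}}

We first prove necessity. For two securities $i$ and $j$, write $C_{ab}$ for $C_{i=a,j=b}$. At most one of these four functions is $-\infty$, since the securities are not constant, equal, or complementary. Call $i$ and $j$ \emph{coupled} if $C_{00}+C_{11}\ne C_{01}+C_{10}$ at some state.

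Suppose that they are coupled. Replacing a security by its complement only exchanges the arguments of its function $F$. We may therefore assume that, at the state in question, $C_{00}$, $C_{01}$, and $C_{10}$ are finite and
\[
\Delta=C_{01}+C_{10}-C_{00}-C_{11}\in(0,\infty].
\]
Varying $q_i$ and $q_j$ leaves $C_{00}$ and $\Delta$ fixed, and lets $x=C_{10}-C_{00}$ and $y=C_{01}-C_{00}$ take any values. By Lemma~\ref{lem:gate},
\[
F_i\bigl(F_j(C_{00},C_{01}),F_j(C_{10},C_{11})\bigr)=C=F_j\bigl(F_i(C_{00},C_{10}),F_i(C_{01},C_{11})\bigr).
\]
After subtracting $C_{00}$, this is~\eqref{eq:commute} with $f=f_i$ and $g=f_j$. By Lemma~\ref{lem:commute}, both $F_i(u,v)$ and $F_j(u,v)$ equal $b\ln(e^{u/b}+e^{v/b})$, with the same $b$.

If $i$ and $j$ are not coupled, the same expansion gives $C=C_{00}+f_i(C_{10}-C_{00})+f_j(C_{01}-C_{00})$. In this case $\partial C/\partial q_i$ does not depend on $q_j$.

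Take the blocks to be the connected components of the coupling relation. The prices in one block do not depend on the quantities in another, so $C$ is a sum over blocks. Its conjugate is then a sum $\sum_lR^l$. The domain $\Hull(\Out)$ of the conjugate is therefore a product, and so is its vertex set $\Out$. In a block $l$ with more than one security, all the $F_i$ share one value of $b$. Settle the other blocks in any consistent way, and expand the securities of block $l$ one at a time using Lemma~\ref{lem:gate}. This gives
\[
C^l(q^l)=b\ln\sum_{o\in\Out_l}e^{(q^l\cdot o-R^l(o))/b},
\]
which is an LMSR.

For sufficiency, fix a history and a strategy, and draw an outcome at random, independently across blocks. In an LMSR block we use the distribution $P$ proportional to $\mu(o)e^{q\cdot o/b}$ on the remaining outcomes, where $q$ is the state at the end of the history. In a block with one security we use its current price as the probability that it pays. It is enough to show that the expected profit in each block is at most zero, conditional on the outcomes of the other blocks.

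In a block with one security, the total amount bought before its settlement is then deterministic. By convexity it costs at least its expected payoff, and later trades earn nothing. In an LMSR block, let $W(o)$ be the strategy's profit so far. The current LMSR distribution is always proportional to $P(o)e^{W(o)/b}$ on the remaining outcomes. So a trade leaves the sum of these numbers unchanged, and a settlement divides the sum between its two branches. The final profit therefore satisfies $\mathbb E\,e^{W/b}=1$, and Jensen's inequality gives $\mathbb E\,W\le0$.
\qed

\subsection{Proof of Proposition~\ref{prop:loss}}

By Theorem~\ref{thm:char}, $C$ is an LMSR. Normalize $\mu$ to sum to one. The worst-case loss is $b\max_o\ln(1/\mu(o))\ge b\ln|\Out|$. The Hessian of $C$ is $1/b$ times the covariance of the current distribution. Take an edge $[o,o']$ of length $\ell$, choose a state at which $o$ and $o'$ are equally likely, and add a large multiple of a vector that exposes the edge. The covariance tends to $(o-o')(o-o')^\top/4$. Hence $\ell^2/(4b)\le1/\beta$.
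\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Graph betting is irreducible, since each pair security implies the securities of its two firms. So $C$ is an LMSR, which we normalize to have $C(0)=0$. If $L$ bounds the loss, the previous proof gives $1/4\le b\le L$ and $\mu(o)\ge e^{-4L}$ for every $o$. By giving a security a sufficiently negative quantity, we can delete the outcomes in which it pays, with an error as small as any prescribed $2^{-\mathrm{poly}(n)}$.

We first compute $b$. Delete all outcomes except the empty graph and the graph with the single vertex $1$. As a function of $q_1=t$, the cost is $c(t)=b\ln(e^{c_0/b}+e^{(c_1+t)/b})$ with $c_0,c_1\in[-L,0]$. Very negative and very positive values of $t$ reveal $c_0$ and $c_1$, and then $c(c_0-c_1)=c_0+b\ln2$ reveals $b$, all to any polynomial number of bits.

Now let $G$ be a graph on the $n$ firms. Delete the outcomes that use an edge outside $G$. Give each vertex the quantity $b\ln\xi$ and each edge of $G$ the quantity $(n+1)b\ln\xi$. If $n_o$ and $m_o$ count the vertices and edges of $o$, then up to the error above,
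\[
e^{C(q)/b}=\sum_{o\subseteq G}\mu(o)\,\xi^{\,n_o+(n+1)m_o}.
\]
This is a polynomial in $\xi$ of degree at most $n^3$. Its values at $\xi=1,\dots,n^3+1$, computed to polynomially many bits, determine its coefficients to within $e^{-4L}/3$ by interpolation. For $k\le n$, the coefficient of $\xi^{k+(n+1)\binom k2}$ is at least $e^{-4L}$ if $G$ has a clique of size $k$, and is zero otherwise. We could therefore solve the clique problem in polynomial time.
\qed

\subsection{Proof of Lemma~\ref{lem:spread}}

For each coordinate $k$ and each $a\in\{0,1\}$, let
\[
F_{k,a}=\{v\in V_t:\ v_i=a,\ \text{and } v_j=0\text{ whenever }x_j<x_k\}.
\]
This is the vertex set of a face of $\Hull(V_t)$, so we can optimize over it by linear programming. Awerbuch and Kleinberg~\cite{AK08} show that polynomially many linear optimizations over a compact subset of $\reals^m$ yield a \emph{spanner}: at most $m$ of its elements that generate every element with coefficients in $[-2,2]$.

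For each nonempty $F_{k,a}$, add weight $M^{-4}x_k$ to each element of a spanner. Also choose a maximizer of $u\cdot v$ over $F_{k,a}$ for each $u\in\List$, and add weight $2^{-M}M^{-4}x_k$ to each distinct maximizer. Every $v$ belongs to a set $F_{k,v_i}$ with $x_k=\tau(v)$, so (a) and (b) hold.

There are at most $2^M$ outcomes, so $F_{k,a}$ receives total weight at most $(M+1)M^{-4}x_k$. Each $v\in F_{k,a}$ satisfies $x_kv_j\le Mx_j$ for all $j$. The weighted sum of the outcomes chosen so far is thus at most $2M\cdot(M+1)M^{-4}\cdot Mx\le x$ in every coordinate. By~\eqref{eq:cone}, the remainder lies in $\cone(V_t)$. We write it as a nonnegative combination of at most $m$ outcomes, using the constructive form of Carath\'eodory's theorem, and add these weights to $\nu$.
\qed

\subsection{Proof of Lemma~\ref{lem:key}}

Let $\psi(s)=e^s-1-s$. We use the Fenchel inequality
\begin{equation}\label{eq:young}
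(\alpha'-\alpha)s\le\alpha\psi(s)+\kl(\alpha',\alpha)\qquad(\alpha>0,\ \alpha'\ge0,\ s\in\reals)
\end{equation}
and, for $\delta\in[0,1]$, the elementary bounds
\begin{equation}\label{eq:elem}
\delta^2/2\le\kl(1-\delta,1)\le\delta^2,\qquad \delta^2/4\le(1-\sqrt{1-\delta})^2\le\delta^2.
\end{equation}

Fix $y\in\cone(V_t)$. Write $\kappa=\kappa_t$, $D=D_\kappa(y,x)$, and $E=\sum_j\kl(y_j,x_j)$, so that $\sigma E\le D$. We must bound $u\cdot y-D$ by the right side of the lemma. We shrink the decomposition of $x$ until it fits beneath $y$, by setting
\[
\delta_j=\max(0,\,1-y_j/x_j),\qquad \rho_v=\max_{j:v_j>0}\delta_j,\qquad \tilde x=\sum_v\nu(v)(1-\rho_v)\,v.
\]
Then $\tilde x_j\le(1-\delta_j)x_j\le y_j$. The outcomes with $v_j>0$ have total weight at most $x_j$, so
\begin{equation}\label{eq:rho}
\sum_v\nu(v)\rho_v^2\le\sum_jx_j\delta_j^2\le2E.
\end{equation}
We bound the three terms of $u\cdot y=(1-\theta)\,u\cdot\tilde x+\theta\,u\cdot\tilde x+u\cdot(y-\tilde x)$ in turn.

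\paragraph{The first term.}
Let $\chi(s)=\psi(s)$ for $s\ge0$ and $\chi(s)=\min(s^2,1)/6$ for $s<0$. We claim that for all $s$ and all $\rho\in[0,1]$,
\[
(1-\rho)s\le e^s-1-\chi(s)+2\rho^2.
\]
This is clear for $s\ge0$. For $s<0$ it says that $\rho|s|\le\psi(s)-\chi(s)+2\rho^2$. By~\eqref{eq:young} and~\eqref{eq:elem}, $\rho|s|\le\psi(s)+\rho^2$. This suffices if $\rho\ge1/2$, since $\chi(s)\le1/6$. If $\rho<1/2$, the same bound with $2\rho$ in place of $\rho$ gives $\rho|s|\le\psi(s)/2+2\rho^2$, which suffices since $\psi(s)\ge\min(s^2,1)/3$.

Let $X=\sum_v\nu(v)\chi(u\cdot v)$, a sum of nonnegative terms. The claim and~\eqref{eq:rho} give
\begin{equation}\label{eq:first}
(1-\theta)\,u\cdot\tilde x\le(1-\theta)\sum_v\nu(v)(e^{u\cdot v}-1)-X/2+4E.
\end{equation}

\paragraph{The second term.}
Let $x^a$ and $\tilde x^a$ be the parts of $x$ and $\tilde x$ contributed by $V^a$, so that $z^a=\theta x^a$. Fix $a$ and a coordinate $j$ with $x^a_j>0$, and write $\tilde x^a_j=(1-\bar\rho)x^a_j$. The number $\bar\rho$ is an average of the $\rho_v$ with weights $\nu(v)v_j/x^a_j$. Under these weights, the outcomes with $v_l>0$ have mass at most $\min(1,Mx_l/x^a_j)$. By Jensen's inequality,
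\[
\bar\rho^{\,2}\le\sum_l\delta_l^2\min(1,Mx_l/x^a_j).
\]
We now use~\eqref{eq:elem}, the bound $\min(1,s)\le\sqrt s$, and $\theta M=M^{-4}$. Coordinate $j$ contributes to $D_{\kappa_{t+1}}(\theta\tilde x^a,z^a)$ at most
\[
\Bigl(\sigma\theta x^a_j+\kappa\sqrt{\theta x^a_j}\Bigr)\bar\rho^{\,2}
\le M^{-2}\sum_l\delta_l^2\bigl(\sigma x_l+\kappa\sqrt{x_l}\bigr)\le4M^{-2}D.
\]
There are at most $2M$ pairs $(a,j)$, so the total is at most $8D/M\le D/2$. Since $\theta\tilde x^a\in\cone(V^a)$, the definition of $\Gamma$ gives
\begin{equation}\label{eq:second}
\theta\,u\cdot\tilde x\le\sum_a\Gamma_{V^a,z^a,\kappa_{t+1}}(u)+D/2.
\end{equation}

\paragraph{The third term.}
By~\eqref{eq:cone} and Carath\'eodory's theorem, $y-\tilde x$ is a sum of at most $M$ vectors $\lambda v$ with $\lambda\ge0$ and $v\in V_t$. Consider one for which $s=u\cdot v$ is positive. Let $\tau=\tau(v)$, and let $k$ be a coordinate with $v_k\ge1$ and $x_k=\tau$. By Cauchy--Schwarz and~\eqref{eq:rho},
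\[
\lambda\le y_k-\tilde x_k=(y_k-x_k)+\sum_{v'}\nu(v')\rho_{v'}v'_k\le(y_k-x_k)+\sqrt{2ME\tau}.
\]
Let $A=M^{10}$ and multiply by $s/A$. We apply~\eqref{eq:young} to the first part, and the inequality of arithmetic and geometric means to the second. This gives
\begin{equation}\label{eq:oneterm}
\lambda s/A\le\tau\psi(s/A)+E+\tfrac12\tau(s/A)^2+ME\le2\tau\psi(s/A)+2ME.
\end{equation}

We claim that $4MA\,\tau\psi(s/A)\le X$. Suppose first that $s\le4M$. By Lemma~\ref{lem:spread}(a), some outcome of weight at least $M^{-4}\tau$ has $|u\cdot v'|\ge s/(2M)$. Since $\chi(s')\ge\min(s'^2,1)/6$ for all real $s'$, we get $X\ge\tau s^2/(96M^6)$. On the other hand, $\psi(s/A)\le(s/A)^2$, so the left side of the claim is at most $4\tau s^2/M^9$. The claim follows because $M^3\ge384$.

Suppose next that $s>4M$. By Lemma~\ref{lem:spread}(b), $X\ge2^{-M}M^{-4}\tau\psi(s)\ge2^{-M}M^{-4}\tau e^s/2$. Convexity gives $A\psi(s/A)\le2\psi(s/2)\le2e^{s/2}$. The claim follows because $e^{s/2}>e^{2M}\ge16M^52^M$ for $M\ge16$.

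Substituting the claim in~\eqref{eq:oneterm} and summing over at most $M$ vectors gives
\begin{equation}\label{eq:third}
u\cdot(y-\tilde x)\le X/2+2M^{12}E.
\end{equation}

Finally, add~\eqref{eq:first}, \eqref{eq:second}, and~\eqref{eq:third}. The terms in $X$ cancel, and $(4+2M^{12})E\le\sigma E/2\le D/2$. Maximizing over $y$ proves the lemma.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We show that the market maker of Section~\ref{sec:rebuild} has depth at least $1/K$ and loss $O(K^2M^{15}\log M)$. Measuring both shares and cash in units of $\beta K$ then gives the theorem.

We first record three identities for $\Gamma=\Gamma_{V,z,\kappa}$. The divergence is strictly convex and superlinear, and $g_\kappa(s)\to-\infty$ as $s\downarrow0$. So the maximizer $x=\nabla\Gamma(w)$ is unique and positive, and it depends smoothly on $w$ by the implicit function theorem. By~\eqref{eq:cone}, its first-order condition is
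\begin{equation}\label{eq:foc}
w\cdot v=\sum_jv_j\bigl(g_\kappa(x_j)-g_\kappa(z_j)\bigr)\qquad\text{for all }v\in\spn(V).
\end{equation}
It follows that $D_\kappa(y,z)=D_\kappa(y,x)+D_\kappa(x,z)+w\cdot(y-x)$ for $y\in\cone(V)$, and hence
\begin{equation}\label{eq:shift}
\Gamma_{V,z,\kappa}(w+u)-\Gamma_{V,z,\kappa}(w)=\Gamma_{V,x,\kappa}(u).
\end{equation}
Taking $v=x$ in~\eqref{eq:foc} and integrating by parts gives
\begin{equation}\label{eq:level}
\Gamma_{V,z,\kappa}(w)=\sum_j\int_{z_j}^{x_j}s\,g_\kappa'(s)\,ds=Q_\kappa(x)-Q_\kappa(z),
\qquad\text{where } Q_\kappa(y)=\sum_j\bigl(\sigma y_j+\kappa\sqrt{y_j}\bigr).
\end{equation}

The gradient of $U_t$ is a nonzero element of $\cone(V_t)$. So $U_t$ depends only on the numbers $w\cdot v$ for $v\in V_t$, is nondecreasing in them, and is strictly increasing in cash. Therefore $C_t(r)$ is well defined and lies between the least and greatest payoffs of $r$. It is smooth, and it is convex because its epigraph is a section of a sublevel set of $U_t$.

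\paragraph{No arbitrage.}
Fix a history and a strategy that continues it. At each later moment, let $u$ be the negative of the total transfer to the strategy, and let $w$ be the total transfer in the current period. We choose the values of the settling securities so as to maintain
\[
U_t(w+u)\ge U_t(w).
\]
This holds at the start, when $u=0$. A trade changes neither $w+u$ nor $U_t(w)$. At a settlement we have $u\in\List$. Let $U^0$ and $U^1$ be the two possible new potentials. By Lemma~\ref{lem:key} and~\eqref{eq:shift},
\[
\sum_{a}\bigl(U^a(u)-U^a(0)\bigr)\ge\sum_v\mu_t(v)e^{w\cdot v}(e^{u\cdot v}-1)+\Gamma_{V_t,x,\kappa_t}(u)=U_t(w+u)-U_t(w)\ge0.
\]
So some $a$ has $U^a(u)\ge U^a(0)$, and we choose it. At the end a single outcome $v$ remains, and the potential is a strictly increasing function of $w\cdot v$. Hence $u\cdot v\ge0$. The profit of the strategy on this outcome is $-u\cdot v\le0$.

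\paragraph{Loss.}
Let $x$ be the current maximizer, and consider $\Lambda=\sum_v\mu_t(v)e^{w\cdot v}+Q_{\kappa_t}(x)$. By~\eqref{eq:level}, it is constant within a period. At a settlement, the first term grows by at most $(1-\theta)\sum_v\nu(v)$, and $\sum_v\nu(v)$ is the cash coordinate of $x$. Since $z^a\le\theta x$, the second term falls by at least $(1-\theta)\sigma\sum_jx_j$. So $\Lambda$ never increases. The coordinates of $z_0$ lie in $[1/M,M]$, which gives $\Lambda\le2\sigma M^2$. Hence $x_j\le M^3$ at all times.

Let $v$ be the true outcome, and let $x_t$ be the maximizer at the end of period $t$. By~\eqref{eq:foc}, the market maker's loss is
\[
\sum_t\sum_jv_j\bigl(g_{\kappa_t}(x_{t,j})-g_{\kappa_t}(z_{t,j})\bigr).
\]
Since $\sum_jv_j\le M^2$, the terms involving $z_0$ and the last $x_t$ contribute at most $O(M^{15}\log M)$. We pair each remaining $x_t$ with $z_{t+1}$. Let $\tau\le M^3$ be the value of $\tau(v)$ at the settlement between them, and let $h=\kappa_t/\sqrt\tau$. Using~\eqref{eq:zlower} in the second line,
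\begin{align*}
\sum_jv_j\,g_{\kappa_t}(x_{t,j})&\le3M^{15}\ln M-h,\\
-\sum_jv_j\,g_{\kappa_{t+1}}(z_{t+1,j})&\le M^{15}\ln(M^9/\tau)+M^2\cdot M^{-7}\cdot M^{9/2}h\;\le\;M^{15}\ln(M^9/\tau)+h/4.
\end{align*}
We have $\ln(1/\tau)=2\ln h+14t\ln M$, so the pair contributes at most
\[
(12+14t)M^{15}\ln M+\sup_{h>0}\bigl(2M^{15}\ln h-\tfrac34h\bigr)=O(KM^{15}\log M).
\]
There are at most $K$ pairs, which proves the loss bound. In particular, for a fixed history, $C_t(r)$ stays within a constant of the greatest payoff of $r$. Its conjugate is therefore finite exactly on the hull of the remaining outcomes, and $C_t$ is admissible.

\paragraph{Depth.}
Let $p$ be the current price vector, let $d\in\reals^K$ be a unit vector, and let $\tilde d=(-d\cdot p,\,d,\,0)$. Differentiating the equation that defines $C_t$ twice gives
\[
d^\top\nabla^2C_t\,d=\frac{\sum_v\mu_t(v)e^{w\cdot v}(\tilde d\cdot v)^2+\tilde d^\top\nabla^2\Gamma\,\tilde d}{\sum_v\mu_t(v)e^{w\cdot v}+x_0},
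\]
where $x_0$ now denotes the cash coordinate of the current maximizer $x$. If $v$ has payoffs $o$, then $(\tilde d\cdot v)^2=(d\cdot(o-p))^2\le K$. Since $g_\kappa'(s)\ge\sigma/s$, we have $\nabla^2\Gamma\preceq\diag(x)/\sigma$. The $K$ payoff coordinates of $x$ are at most $x_0$, so $\tilde d^\top\nabla^2\Gamma\,\tilde d\le(K+1)x_0/\sigma\le x_0$. The ratio is at most $K$.

\paragraph{Computation.}
Each of the at most $K$ settlements runs the procedure of Lemma~\ref{lem:spread} and adds $\mathrm{poly}(M,N)$ outcomes to the list. The potential is thus a sum of $\mathrm{poly}(M,N)$ exponentials and the value of a convex program in at most $M$ variables, whose constraints are explicit by~\eqref{eq:cone}. A quote is obtained by minimizing $c$ subject to the convex constraint $U_t((-c,r,0))\le U_t(0)$.
\qed

\end{document}
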